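# Regret Matching⁺: Fast Convergence in Matrix Games by Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast variants of Regret Matching⁺ (RM⁺) typically rely on predictions or extragradient steps. We show that scalar weights can replace these tools in two-player zero-sum matrix games, with constants that depend on the game and the initialization.

First, a fixed, game-independent weighting of the regrets gives alternating RM⁺ an $O(1/T)$ duality gap in every matrix game.

Second, we leave alternating RM⁺ untouched and change only how its iterates are averaged, using signed weights computed from the $\ell_1$ norms of the regret vectors. Consider a game with a unique equilibrium and a nonresonance property, both of which hold for almost every game, and a run with unbounded regret vectors. If the supports of the iterates eventually stop changing, the new average has gap $O(1/T)$. If the regret vectors also grow as $O(T^{1/2-\delta})$, we obtain $O(T^{-p})$ for any prescribed $p$. For fully mixed equilibria this last bound needs no assumption on the supports. The support and growth conditions hold for every unbounded run when the unique equilibrium mixes two actions, and on an open set of games of every size.

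## 1 Introduction

RM⁺ with alternating updates and linear averaging is the matrix-game case of CFR⁺ [2], the algorithm used to essentially solve heads-up limit poker [3]. Its guaranteed rate is $O(T^{-1/2})$ [4]. Measured rates are usually better but can fall well short of $1/T$: about $T^{-0.74}$ in [5], and about $T^{-1/2}$ on the $3\times3$ game of Farina, Grand-Clément, Kroer, Lee and Luo [1].

The authors of [1] observed that RM⁺ can be unstable when its regret vector is near the origin, and that the unstable player itself then has small regret. They obtained $O(1/T)$ rates by keeping both players away from the origin and adding predictions or extragradient steps. They asked whether these observations could be used more directly. Later work gave last-iterate guarantees [6, 11] and scale-invariant $O(1/T)$ algorithms [7, 8, 9], again with predictions or extragradient steps. For alternating RM⁺ itself, the general bound is still $O(T^{-1/2})$ [9, 10].

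Practitioners also tune the weights given to past regrets and past iterates [12]. To our knowledge, neither kind of weight has been proved to improve the exponent of RM⁺. Our **main contributions** are as follows.

1. We give fixed regret weights under which alternating RM⁺ has gap $O(1/T)$ in every matrix game (Theorem 3.1). They drive one player's regret vector *to* the origin, exploiting the observation of [1].

2. We show that unmodified iterates can be far more accurate than their linear average suggests. Take almost any game, and a run with unbounded regret vectors whose supports eventually stop changing. Reweighting the iterates gives gap $O(1/T)$. If the regret vectors are $O(T^{1/2-\delta})$, it gives any polynomial rate (Theorem 4.2). For almost every fully mixed game, and with no assumption on supports, every convergence exponent strictly between $1/2$ and $1$ can be raised to any desired value (Corollary 4.3).

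3. We verify these support and growth conditions for every unbounded run in two classes of games (Theorem 5.1).

All our rates are asymptotic for a fixed game and initialization. They do not replace uniform $O(1/T)$ bounds such as those in [1].

Several ingredients are borrowed. Theorem 3.1 is related to CFR against a best responder [13], subgradient methods for sharp functions [14], and herding [15]. Our averaging is a form of generalized Richardson extrapolation [16]. The work lies in finding an exact error expansion and in proving that it can be inverted with bounded weights. Lemma 2.1 collects facts close to those in [4, 7, 10]. Our energy function follows the analyses of alternating gradient and mirror descent in [17, 18], and we correct it by one step of Poincaré's normal form method.

## 2 Preliminaries

**Notations.** The norm $\|\cdot\|$ is Euclidean. The symbols $O$, $\lesssim$ and $\asymp$ hide constants independent of time. For $R\ge0$ let $g(R)=R/\|R\|_1$, with $g(0)$ uniform. The map $g$ is Lipschitz on $\{R\ge0:\|R\|_1\ge1\}$ [1].

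**Matrix games.** We solve $\max_x\min_y\langle x,Ay\rangle$ over simplices, with $A\in\mathbb R^{d_1\times d_2}$. Adding a constant to $A$ does not affect the algorithms, so we take the value to be zero. The duality gap is $\max_i(Ay)_i-\min_j(A^\top x)_j$. By Hoffman's bound [19], $\max_i(Ay)_i\asymp\operatorname{dist}(y,Y^*)$, where $Y^*$ is the set of optimal $y$. The analogous bound holds for $x$.

**Alternating RM⁺.** Start from any $R^1,Q^1\ge0$. Let $x^t=g(R^t)$ and $y^t=g(Q^t)$, and iterate
$$
\begin{aligned}
r^t&=Ay^t-\langle x^t,Ay^t\rangle\mathbf 1,& R^{t+1}&=[R^t+r^t]^+,\\
q^t&=\langle x^{t+1},Ay^t\rangle\mathbf 1-A^\top x^{t+1},& Q^{t+1}&=[Q^t+q^t]^+.
\end{aligned}\tag{1}
$$
The *linear average* gives $(x^{t+1},y^t)$ a weight proportional to $t$. We write
$$
P_t=\|R^t\|,\quad M_t=\|Q^t\|,\quad N_t=(P_t^2+M_t^2)^{1/2},\quad S_t=\|R^t\|_1,\quad U_t=\|Q^t\|_1 .
$$
Let $h_t=\langle x^t,Ay^t\rangle$. The players' one-step improvements $\iota_t=\langle x^{t+1},r^t\rangle$ and $\iota_t'=\langle y^{t+1},q^t\rangle$ satisfy
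$$h_{t+1}-h_t=\iota_t-\iota'_t.\tag{2}$$
For a probability vector $\lambda$, the gap of the $\lambda$-weighted average is
$$\max_i\sum_t\lambda_tr^t_i+\max_j\sum_t\lambda_tq_j^t-\sum_t\lambda_t\iota_t.\tag{3}$$

**Lemma 2.1.** *Let $R\ge0$ and $r\perp g(R)$. Put $R'=[R+r]^+$, $D=R'-R$, $x'=g(R')$ and $\iota=\langle x',r\rangle$. Then*
$$\|R'\|^2-\|R\|^2=2\langle D,r\rangle-\|D\|^2\le\|r\|^2,\qquad \|R'\|_1\iota=\langle D,r\rangle\ge\|D\|^2\ge\|[r]^+\|^2,$$
$$0\le\|x'\|(\|R'\|-\|R\|)\le\iota\le2\|x'\|(\|R'\|-\|R\|).$$

**Lemma 2.2.** *In (1), $N_t$ is nondecreasing and $O(\sqrt t)$. The uniform and linear averages have gap $O(N_{T+1}/T)$. Moreover $P_t\le P_1+2\sqrt{d_1}(M_t+\max_{ij}|A_{ij}|)$, and symmetrically for $M_t$.*

Call a run *unbounded* if $N_t\to\infty$. On bounded runs the linear average already has gap $O(1/T)$. On unbounded runs the five norms above are eventually comparable, and the iterates move by $O(1/N_t)$ per round.

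**Nonresonant games.** Suppose the equilibrium $(x^*,y^*)$ is unique, with supports $I,J$, and let $B=A_{IJ}$. We use the following classical facts [20]. Actions outside $I,J$ are strictly suboptimal against the equilibrium. We have $|I|=|J|=n$, and the kernels of $B$ and $B^\top$ are spanned by $y^*$ and $x^*$. Games with a unique equilibrium form an open set of full measure, on which the equilibrium is continuous and its supports are locally constant.

We call a game *nonresonant* if its equilibrium is unique and the nonzero singular values of $B$ satisfy $\sigma_i+\sigma_j\ne\sigma_k$ for all $i,j,k$. This excludes only a further null set.

## 3 Weighting the Regrets

Fix $\beta\in(0,1)$ and weights $w_t>0$. Replace the two updates in (1) by
$$R^{t+1}=[\beta R^t+r^t]^+,\qquad Q^{t+1}=[Q^t+w_tq^t]^+.\tag{4}$$

**Theorem 3.1.** *Consider (4) in any matrix game, from any initialization.*

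*(a) If $w_{t+1}/w_t\to1$, $\sum w_t=\infty$ and $\sum w_t^2<\infty$, then $\operatorname{dist}(y^t,Y^*)=O(w_t)$.*

*(b) If $w_t=1/t$, the linear average has duality gap $O(1/T)$.*

The first player's regret vector shrinks to the scale of the opponent's steps, so that player tracks a best response to precision $O(w_t)$. The opponent then descends a sharp function. The constant in (b) can be very large, because $\sum 1/t$ diverges slowly.

Part (a) allows nonmonotone weights. For $\delta\in(0,1)$, the choice $w_t=t^{-1}\exp(-t^{1-\delta}[\sin\log t]^+)$ gives, at a known time before $T$, a strategy within $\exp(-\Omega(T^{1-\delta}))$ of $Y^*$. A second run with the roles exchanged does the same for the other player.

## 4 Weighting the Iterates

From now on the dynamics are exactly (1), and the equilibrium is unique. A run *settles* if $(\operatorname{supp}x^t,\operatorname{supp}y^t)$ is eventually constant. Round $t$ is *regular* if this pair equals $(I,J)$ at times $t$ and $t+1$.

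**An exact error expansion.** For a finitely supported sequence $c$, define
$$(\mathsf Sc)_t=S_{t+1}(c_t-c_{t+1}),\qquad(\mathsf Uc)_t=U_t(c_{t-1}-c_t).$$
For the $y$ player, let $c^{(0)}=c$ and obtain $c^{(1)},c^{(2)},\dots$ by applying $\mathsf S,\mathsf U,\mathsf S,\dots$ in turn. For the $x$ player, start with $\mathsf U$. Let $m_j(c)=\sum_tc^{(j)}_t$, and put
$$\operatorname{Err}_k(c)=\sum_{j=1}^{k-1}|m_j(c)|+\|c^{(k)}\|_1 .$$

**Lemma 4.1.** *There is $\kappa\ge1$, depending only on $B$, with the following property. If $m_0(c)=1$ and all rounds within distance $k$ of $\operatorname{supp}c$ are regular, then*
$$\Big\|\sum_tc_ty^t-y^*\Big\|\le\kappa^k\operatorname{Err}_k(c).$$
*The same holds for $\sum_tc_tx^{t+1}-x^*$, with the $x$ player's operators.*

The lemma does not need the iterates to be near the equilibrium. It leads to the following output rule.

> **Algorithm 1: Reweighted average**
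>
> **Input:** $T$ rounds of (1), an order $k\ge2$, an exponent $p\ge1$.
>
> 1. Find the most frequent pair of supports. Call $t$ *admissible* if this pair occurs at all times $t-k-1,\dots,t+k+1$, and these times lie in $[1,T]$.
> 2. For each player, minimize $\operatorname{Err}_k(c)+T^{-p}\|c\|_1$ over sequences $c$ supported on admissible times with $m_0(c)=1$.
> 3. Return the two weighted averages, projected onto the simplices. If no time is admissible, return the linear average.

Step 2 is a linear program whose data are the scalars $S_t,U_t$. It involves neither $A$ nor the dimensions of the game.

**Theorem 4.2.** *Consider an unbounded run of (1) in a nonresonant game.*

*(a) If the run settles, Algorithm 1 with $(k,p)=(2,1)$ has gap $O(1/T)$.*

*(b) Suppose that the run settles or the equilibrium is fully mixed, and that $N_T=O(T^{1/2-\delta})$ with $\delta\in(0,1/2)$. For every $p\ge1$ and $k\ge p/\delta$, Algorithm 1 has gap $O(T^{-p})$.*

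*In both cases the weights have bounded $\ell_1$ norm.*

Part (a) allows the iterates to cycle forever with $N_T\asymp\sqrt T$. Of course, knowing $A$ and the supports, one could instead solve a linear system. The theorem says that the accuracy is already present in the iterates, and that bounded weights of a dimension-independent order extract it.

**Corollary 4.3.** *Let the game be nonresonant, with $x^*$ or $y^*$ not uniform on its support. Suppose that the run settles or the equilibrium is fully mixed, and that the gap of the linear average is not $O(1/T)$.*

*(a) There is $\gamma<1$ such that this gap is not $O(T^{-\gamma})$.*

*(b) If this gap is $O(T^{-1/2-\delta})$ with $\delta\in(0,1/2)$, then Algorithm 1 has gap $O(T^{-p})$ for every $p\ge1$ and $k\ge p/\delta$.*

**Why extrapolation succeeds.** Lemma 4.1 alone gives no rate. For instance, if $S_t$ is affine and increasing, then $m_1(c)$ is a nonzero multiple of $m_0(c)$ and cannot be cancelled. We rule out such degeneracies using the amplitude
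$$a_t=\|(x^t-x^*,\,y^t-y^*)\|,$$
which can change by a large factor only if the regret norm does.

**Lemma 4.4.** *For a nonresonant game and $\Gamma\ge1$, there are $N_*$ and $C$ such that the following holds. Suppose rounds $s,\dots,t-1$ are regular, $N_s\ge N_*$, and $P/M\in[1/\Gamma,\Gamma]$ throughout. Then $N_{u+1}^2-N_u^2\asymp a_u^2$ in each of these rounds, and*
$$C^{-1}(N_s/N_t)^Ca_s\le a_t\le C(N_t/N_s)^Ca_s .$$

To prove Theorem 4.2(b), we rescale a dual solution of the linear program. If the optimal value were too large, the amplitude would have to be essentially constant over a range in which it is known to fall.

## 5 Games in Which Every Unbounded Run Settles

**Theorem 5.1.** *Suppose that one of the following holds:*

*(i) $A$ has a unique equilibrium, with $|I|=|J|=2$;*

*(ii) $A$ is sufficiently close to a nonresonant game whose equilibrium strategies are uniform on their supports.*

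*Then every unbounded run of (1) settles, converges in the last iterate, and has $N_T=O(T^{2/5})$. Consequently, from every initialization, either the linear average has gap $O(1/T)$, or Algorithm 1 with $k\ge10p$ has gap $O(T^{-p})$ for every $p\ge1$.*

Case (ii) gives an open set of games of every shape and support size: pad $B=\mathrm{Id}-\mathbf 1\mathbf 1^\top/n$ with strictly suboptimal actions. Unbounded runs do occur. In a nonresonant game with a fully mixed, nonuniform equilibrium, the run from $R^1=Q^1=R_0\mathbf 1$ is unbounded for all large $R_0$ (Remark C.3).

## 6 Conclusion

Fixed regret weights give RM⁺ an asymptotic $O(1/T)$ rate in every matrix game, without predictions. On settled unbounded runs in nonresonant games, changing only the average does the same, and it gives any polynomial rate when $N_T=O(T^{1/2-\delta})$.

Our averaging results do not cover all runs. In particular, the $3\times3$ game of [1] is nonresonant, with $\sigma_1/\sigma_2\approx1.995$, but we have not shown that its standard run settles. We report no experiments. Open directions include runs that never settle, bounds that are uniform over games, and extensive-form games.

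## Appendix A: Proofs of Lemmas 2.1 and 2.2

Throughout the appendices, $\Delta$ denotes the forward difference in time.

*Proof of Lemma 2.1.* In each coordinate, either $D_i=r_i$, or $R'_i=0$ and $r_i\le D_i\le0$. Hence $\langle R',D-r\rangle=0$ and $r_iD_i\ge D_i^2\ge([r_i]^+)^2$. Since $\langle R,r\rangle=0$, we get
$$\langle R,D\rangle=\langle D,r\rangle-\|D\|^2,\qquad \|R'\|_1\iota=\langle R',r\rangle=\langle D,r\rangle .$$
This proves the first line of the lemma, and shows that the norm does not decrease. Next,
$$\|R'\|(\|R'\|-\|R\|)\le\langle R',D\rangle=\langle D,r\rangle\le\|R'\|^2-\|R\|^2\le2\|R'\|(\|R'\|-\|R\|).$$
Dividing by $\|R'\|_1$ gives the second line. If $R'=0$, then $R=0$ and $\iota=0$. ∎

*Proof of Lemma 2.2.* Monotonicity and growth follow from Lemma 2.1. Coordinatewise, $\sum_{t\le T}r^t\le R^{T+1}$ and $\sum_{t\le T}tr^t\le TR^{T+1}$, and similarly for $q$. The gap bounds then follow from (3) and $\iota_t\ge0$. Finally, Lemma 2.1 and (2) give
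$$\frac{P_t-P_1}{\sqrt{d_1}}\le\sum_{s<t}\iota_s=\sum_{s<t}\iota'_s+h_t-h_1\le2M_t+2\max_{ij}|A_{ij}|.\qquad∎$$

## Appendix B: Proof of Theorem 3.1

**The first player tracks a best response.** Let $e_t=\max_ir^t_i\ge0$. Lemma 2.1, applied to $\beta R^t$, gives
$$P_{t+1}\le\beta P_t+\sqrt{d_1}\,\iota_t,\qquad e_t^2\le\sqrt{d_1}\,P_{t+1}\iota_t .$$
Thus $e_t\lesssim P_t+\iota_t$. Also $e_{t+1}\le e_t-\iota_t+O(\|\Delta y^t\|)$. So $\Phi_t=e_t+P_t/(2\sqrt{d_1})$ satisfies, for some $\alpha>0$,
$$\Phi_{t+1}\le\Phi_t-\frac{\iota_t}2-\frac{(1-\beta)P_t}{2\sqrt{d_1}}+O(\|\Delta y^t\|)\le(1-\alpha)\Phi_t+O(\|\Delta y^t\|).$$

If $Q^t=0$ for all $t$, then $y^t$ is constant, $q^t=0$, and $e_t$ decays geometrically. Both claims then follow from (3).

Otherwise $M_t$ is eventually bounded away from zero, and it is bounded above because $\sum w_t^2<\infty$. Hence $\|\Delta y^t\|=O(w_t)$. Since $w_{t+1}/w_t\to1$, the recursion gives
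$$e_t+P_t=O(w_t).\tag{5}$$

**Part (a).** Let
$$W_t=\min_{y^*\in Y^*}\big(M_t-\langle Q^t,y^*\rangle/\|y^*\|\big)\asymp\operatorname{dist}(y^t,Y^*)^2 .$$
We have $\Delta M_t=O(w_t^2)$ and $\Delta Q^t\ge w_tq^t$. For $y^*\in Y^*$,
$$\langle q^t,y^*\rangle\ge h_t+\iota_t\ge\max_i(Ay^t)_i-e_t .$$
Hoffman's bound and (5) give $W_{t+1}\le W_t-\alpha' w_t\sqrt{W_t}+O(w_t^2)$ with $\alpha'>0$. Therefore, for some $C$,
$$\sqrt{W_{t+1}}\le\max\{\sqrt{W_t}-\alpha'w_t/4,\;Cw_t\}.$$
Since $\sum w_t=\infty$, the second term is the larger one infinitely often. Since $w_{t+1}/w_t\to1$, the inequality $\sqrt{W_t}\le2Cw_t$ then holds at some large time and persists by induction.

**Part (b).** We show that $Q^t=Q^\infty+O(1/t)$ for some $Q^\infty$. Let $\mathcal K=\{Z\ge0:AZ\le0\}$, the cone over $Y^*$. It is defined by inequalities $\langle v,Z\rangle\le0$, where $v$ ranges over the rows of $A$ and the negatives of the coordinate vectors.

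By (a) and (5), $\operatorname{dist}(Q^s,\mathcal K)=O(1/s)$ and $\langle x^{s+1},Ay^s\rangle=O(1/s)$. Hence
$$Q^{s+1}=Q^s-\sum_v\lambda_{s,v}\,v+O(s^{-2}),\qquad0\le\lambda_{s,v}\lesssim1/s,\tag{6}$$
where $\lambda_{s,v}$ is either $x_i^{s+1}/s$ or the amount truncated in a coordinate.

Moreover, $\lambda_{s,v}>0$ implies $\langle v,Q^s\rangle\ge-O(1/s)$. For a truncated coordinate this is immediate. For a row, $x_i^{s+1}>0$ forces $r^s_i\ge-P_s$, so $(Ay^s)_i\ge-e_s-P_s$.

Let $\Pi$ be the orthogonal projection onto the span of $\mathcal K$, so that $Q^s-\Pi Q^s=O(1/s)$. Choose $Z_0\in\mathcal K$ with $\langle v,Z_0\rangle\le-1$ whenever $\Pi v\ne0$. Fix a large $t$. Let $Z$ be the point of $\mathcal K$ nearest to $Q^t$, plus $LZ_0/t$, where $L$ is a constant.

For $s\ge t$, each $v$ with $\lambda_{s,v}>0$ and $\Pi v\ne0$ satisfies $\langle v,\Pi Q^s-Z\rangle\ge(L-O(1))/t$. It follows that
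$$\Big\|\Pi Q^s-\sum_v\lambda_{s,v}\Pi v-Z\Big\|^2\le\|\Pi Q^s-Z\|^2-\frac{2L-O(1)}t\sum_{\Pi v\ne0}\lambda_{s,v}.$$
The $O(1)$ terms do not depend on $L$. For $L$ large, only the error term in (6) can therefore increase $\|\Pi Q^s-Z\|$. Thus $\|Q^s-Q^t\|=O(1/t)$ for all $s\ge t$, as claimed.

Summation by parts now gives $\sum_{t\le T}tq^t\le\sum_{t\le T}t^2\Delta Q^t=O(T)$. By (5), $\sum_{t\le T}te_t=O(T)$. The total weight is of order $T^2$, so (3) completes the proof. ∎

## Appendix C: Proofs of Lemmas 4.1 and 4.4

In regular rounds we restrict all vectors to $I$ or $J$. No truncation occurs in these coordinates.

*Proof of Lemma 4.1.* The map $(v,\lambda)\mapsto Bv-\lambda\mathbf 1$ is injective on $\mathbf 1^\perp\times\mathbb R$. Indeed, if the image is zero, pairing with $x^*$ gives $\lambda=0$, and then $v$ is a multiple of $y^*$, so $v=0$. The same argument applies to $B^\top$. Hence there are linear maps $G,H$ such that, in every regular round,
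$$y^t-y^*=G\,\Delta R^t,\qquad x^{t+1}-x^*=H\,\Delta Q^t.\tag{7}$$
For $c$ supported on regular rounds, summation by parts gives
$$\sum c_ty^t=\Big(\sum c_t\Big)y^*+G\sum(\mathsf Sc)_tx^{t+1},\qquad\sum c_tx^{t+1}=\Big(\sum c_t\Big)x^*+H\sum(\mathsf Uc)_ty^t .$$
Apply these identities alternately, $k$ times in total, and take $\kappa=\max\{1,\|G\|,\|H\|\}$. ∎

**The energy.** Define
$$V_t=\|x^*\|P_t-\langle x^*,R^t\rangle+\|y^*\|M_t-\langle y^*,Q^t\rangle+h_t/2 .$$
Let
$$\ell_t=\langle x^*,Ay^t\rangle-\langle x^{t+1},Ay^*\rangle+\langle x^*,\Delta R^t-r^t\rangle+\langle y^*,\Delta Q^t-q^t\rangle\ge0 .$$
Up to constants, $\ell_t$ bounds the mass of $x^{t+1}$ outside $I$, the mass of $y^t$ outside $J$, and the amounts truncated inside $I$ and $J$.

From (1), $\langle x^*,\Delta R^t\rangle+\langle y^*,\Delta Q^t\rangle=\iota_t+\ell_t$. Together with (2), this gives, in every round,
$$\Delta V_t=\big(\|x^*\|\Delta P_t-\iota_t/2\big)+\big(\|y^*\|\Delta M_t-\iota'_t/2\big)-\ell_t.\tag{8}$$
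The main term on the right will be
$$\Psi_t=\frac{\|r^t_I\|^2(\|x^*\|-\|x^{t+1}\|)}{2P_{t+1}}+\frac{\|q^t_J\|^2(\|y^*\|-\|y^{t+1}\|)}{2M_{t+1}} .$$

*Proof of Lemma 4.4.* Use the coordinates
$$z=(x-x^*,y-y^*),\qquad\varepsilon=(PM)^{-1/2}\asymp1/N,\qquad\rho=(P/M)^{1/2}.$$
Primes denote values after one regular round. By (7), $\|r_I\|\asymp\|y-y^*\|$ and $\|q_J\|\asymp\|x'-x^*\|$. Also $\|x'-x\|\lesssim\varepsilon\|r_I\|$. So for small $\varepsilon$,
$$\Delta(N^2)=\|r_I\|^2+\|q_J\|^2\asymp a^2 .$$

In a regular round, $\Delta P=\|r_I\|^2/(P+P')$ and $\iota=\|r_I\|^2\|x'\|/P'$, and likewise for the other player. Thus (8) becomes
$$\Delta V=\Psi+O(\varepsilon^3a^4).\tag{9}$$

The untruncated update is smooth in $(z,\varepsilon,\rho)$, including at $\varepsilon=0$, and these variables range over a compact set. Taylor expansion in $z$ gives, uniformly on this set,
$$z'=(\mathrm{Id}+\varepsilon\Lambda)z+O(\varepsilon a^2),\qquad\Psi=\varepsilon f(z)+O(\varepsilon a^4),\qquad|\varepsilon'-\varepsilon|+|\rho'-\rho|\lesssim\varepsilon^2a^2 .$$
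Here $\Lambda$ is a matrix and $f$ is a cubic form, both depending smoothly on $(\varepsilon,\rho)$. At $\varepsilon=0$,
$$\Lambda(u,v)=\Big(\rho^{-1}\|x^*\|(\mathrm{Id}-x^*\mathbf 1^\top)Bv,\;-\rho\|y^*\|(\mathrm{Id}-y^*\mathbf 1^\top)B^\top u\Big).$$
Orthogonal projection onto $(x^*)^\perp\times(y^*)^\perp$ conjugates this map to $(u,v)\mapsto(\rho^{-1}\|x^*\|Bv,\,-\rho\|y^*\|B^\top u)$. Its eigenvalues are therefore $\pm\mathrm i\,\sigma_j(\|x^*\|\|y^*\|)^{1/2}$.

On cubic forms, consider the linear operator
$$\mathcal L\chi=\big(\chi\circ(\mathrm{Id}+\varepsilon\Lambda)-\chi\big)/\varepsilon .$$
It extends smoothly to $\varepsilon=0$, where its eigenvalues are the sums of three eigenvalues of $\Lambda$. By nonresonance none of these is zero. So $\mathcal L$ is invertible for small $\varepsilon$, uniformly in $\rho$.

Put $\chi=-\mathcal L^{-1}f$ and $\widehat V=V+\chi(z)$. Then $\Delta\widehat V=O(\varepsilon a^4)$. Now $V-h/2\asymp Na^2$, while $h=O(a^2)$ and $\chi=O(a^3)$. Hence $\widehat V\asymp Na^2$ for large $N$. Since $\Delta\log N\asymp\varepsilon^2a^2$, we get
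$$|\Delta\widehat V|\lesssim\widehat V\,\Delta\log N .$$
Multiplying the one-step ratios over rounds $s,\dots,t-1$ proves the lemma. ∎

**Lemma C.1.** *If an unbounded run settles, its eventual supports are $(I,J)$.*

*Proof.* By Lemma 2.2, the uniform averages converge to $(x^*,y^*)$, so the eventual supports contain $I$ and $J$. Suppose $i\notin I$ stays in the support, and take $i'\in I$. Eventually neither coordinate is truncated, so $R^t_{i'}-R_i^t$ grows linearly. This contradicts $N_t=O(\sqrt t)$. The other player is treated in the same way. ∎

**Lemma C.2.** *Consider an unbounded run in a nonresonant game. Suppose it settles or the equilibrium is fully mixed. There are $a_*,C>0$ such that, for all large $t$:*

1. *round $t$ is regular whenever $\min\{a_t,a_{t+1}\}\le a_*$;*
2. *$\Delta(N_t^2)\asymp a_t^2$;*
3. *$a_t\gtrsim N_t^{-C}$.*

*Proof.* Item 1 follows from Lemma C.1 if the run settles. In the fully mixed case it holds because the steps tend to zero.

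In regular rounds, item 2 is part of Lemma 4.4. In irregular rounds, $(x^{t+1},y^t)$ is bounded away from the equilibrium. Then (3) and Lemma 2.1 give $\Delta(N_t^2)\gtrsim1$.

For item 3, fix a large $t_0$. We have $a_{t_0}>0$, since otherwise the run would be stationary. Go back from $t$ through regular rounds, to the earliest possible time $s\ge t_0$. Then $a_s\ge\min\{a_*,a_{t_0}\}$, and Lemma 4.4 applies. ∎

**Remark C.3.** Let the equilibrium be fully mixed and nonuniform, and let $R^1=Q^1=R_0\mathbf 1$. For large $R_0$, Lemma 2.2 bounds $P/M$ above and below, independently of $R_0$. The proof above then applies with $t_0=1$, without assuming unboundedness. Items 2 and 3 force $N_t\to\infty$.

## Appendix D: Proof of Theorem 4.2

The most frequent supports are eventually $(I,J)$. In (a) this is Lemma C.1. In (b), Lemma C.2 shows that only $O(N_T^2)=o(T)$ rounds are irregular.

By Lemma 4.1, it is enough to show that the linear program has value $O(T^{-p})$. This also bounds $\|c\|_1$. We treat the $y$ player. For the $x$ player, exchange $\mathsf S$ and $\mathsf U$.

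### D.1 Part (a)

**A doubling property.** Let $t_i$ be the first time at which $N_t\ge2^i$. Lemma 4.4 gives $t_{i+1}-t_i\asymp4^i/a_{t_i}^2$ and $a_{t_{i+1}}\asymp a_{t_i}$. Hence $t_{i+2}-t_{i+1}\lesssim t_{i+1}$. So there is an integer $L_0$ with $N_{L_0t}\ge2N_t$ for all large $t$.

**Trapezoidal weights.** Let $\bar S_1$ and $\bar S_2$ be the harmonic means of $S_t$ over $(s,2s]$ and $(Ls,2Ls]$. By doubling, we can fix an integer $L\ge3$ such that $\bar S_2\ge2\bar S_1$ for all large $s$.

Let $c$ rise from $0$ to $1$ on $[s,2s]$, with $\mathsf Sc=-\bar S_1/s$. Let it equal $1$ until time $Ls$, and fall to $0$ on $[Ls,2Ls]$, with $\mathsf Sc=\bar S_2/(Ls)$. Then
$$m_0(c)\asymp s,\qquad m_1(c)=\bar S_2-\bar S_1,\qquad\|c^{(2)}\|_1\lesssim N_{2Ls}^2/s .$$
The last bound holds because $\mathsf Sc$ has only four jumps.

Put $\theta(t)=N_t/t$. The normalized weights $c[s]=c/m_0(c)$ satisfy
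$$\theta(Ls)\lesssim m_1(c[s])\lesssim\theta(2Ls),\qquad\|c[s]^{(2)}\|_1\lesssim\theta(2Ls)^2.\tag{10}$$

**Cancelling the first term.** Let $s_1=\lfloor T/(3L)\rfloor$. For a large constant $C$, let $s_2$ be the largest $s\le s_1$ with $\theta(Ls)\ge C\theta(T)$. Since $\theta(T)\to0$, this number exists for large $T$ and tends to infinity. Both trapezoids are therefore supported on admissible times.

We have $\theta(2Ls_2)\lesssim\theta(T)$. If $2s_2\le s_1$, this follows from maximality. Otherwise $s_2\asymp T$, and it follows from the monotonicity of $N$.

Write $\mu_i=m_1(c[s_i])$. By (10), $\mu_2\ge2\mu_1>0$ when $C$ is large. The weights
$$c=\frac{\mu_2\,c[s_1]-\mu_1\,c[s_2]}{\mu_2-\mu_1}$$
have $m_0(c)=1$, $m_1(c)=0$ and $\|c\|_1\le3$. Moreover $\|c^{(2)}\|_1\lesssim(N_T/T)^2=O(1/T)$. ∎

### D.2 Part (b)

Let $\mathrm{OPT}$ be the value of the linear program. Suppose, for a contradiction, that $T^p\,\mathrm{OPT}\to\infty$ along a sequence of horizons. We pass to further subsequences freely.

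**Step 1: a stretch on which the amplitude falls.** By Lemma C.2, there is $t_*\in[T/4,T/2]$ with $a_{t_*}\lesssim N_T/\sqrt T\lesssim T^{-\delta}$.

Fix a large constant $K$, and put $m=\lfloor\delta\log T/(3\log K)\rfloor$. For $0\le i\le m$, let $u_i$ be the last time before $t_*$ with $a_t\ge K^{-i}T^{-\delta/2}$. Since $a_t>0$ for every fixed large $t$, these times exist and $u_0\to\infty$.

All rounds in $[u_0,t_*]$ are regular. In particular, the linear program is feasible. Consecutive amplitudes on this interval have ratio $1+o(1)$, so
$$a_{u_i}=(1+o(1))K^{-i}T^{-\delta/2},\qquad a_t\le a_{u_i}\quad\text{for }u_i\le t\le t_* .$$
The numbers $\theta_i=a_{u_i}^2/N_{u_i}$ satisfy $\theta_i\le T^{-\delta}$ and $\theta_{i+1}\le\theta_i/2$.

**Step 2: a dual solution.** Put $b_0=-\mathrm{OPT}$. Linear programming duality gives numbers $b_1,\dots,b_{k-1}\in[-1,1]$ and sequences with $|g_k|\le1$ and $|g_0|\le T^{-p}$, such that
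$$\sum_{j=0}^{k-1}b_jm_j(c)+\langle g_k,c^{(k)}\rangle=\langle g_0,c\rangle$$
for all $c$ supported on admissible times.

The adjoint of $\mathsf S$ sends a sequence $g$ to $\Delta F$ with $F(t)=S_t\,g(t-1)$. The adjoint of $\mathsf U$ sends it to $\Delta F$ with $F(t)=U_t\,g(t)$. Starting from $g_k$, we can therefore define $F_k,g_{k-1},\dots,F_1$ so that, at admissible times,
$$\Delta F_{j+1}=g_j-b_j\quad(0\le j<k),\qquad F_j(t)=\begin{cases}S_t\,g_j(t-1),&j\text{ odd},\\U_t\,g_j(t),&j\ge2\text{ even}.\end{cases}\tag{11}$$

**Step 3: choosing a scale.** Let $\mathfrak m(\theta)=\max_{0\le j<k}|b_j|\theta^j$. The maximizing index changes at no more than $k-1$ values of $\theta>0$. Only $O(k\sqrt m)$ indices $i$ have $\theta_i$ within a factor $2^{\sqrt m}$ of one of these values.

Since $N_{u_m}/N_{u_0}\le T$, at least half of the indices $i<m$ satisfy
$$N_{u_{i+1}}/N_{u_i}\le T^{2/m}\le K^{7/\delta}.\tag{12}$$
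Choose $i\in[\sqrt m,\,m-\sqrt m]$ that satisfies (12) and is not one of the exceptional indices above. Write $u=u_i$, $\theta=\theta_i$ and $\mathfrak m=\mathfrak m(\theta)$.

Then $b_j\theta^j/\mathfrak m\to B_j$, where $B_{j_*}=\pm1$ for one index $j_*$ and all other $B_j$ vanish. Since $\mathfrak m\ge\mathrm{OPT}$ and $k\delta\ge p$,
$$\theta^k/\mathfrak m\le T^{-p}/\mathfrak m\to0.\tag{13}$$
Lemma 4.4 also gives $N_u/N_{u_0}\to\infty$ and $N_{t_*}/N_u\to\infty$.

**Step 4: the limit of the norms.** On $[u_0,t_*]$ we have
$$\iota_t=(2\|x^*\|+o(1))\Delta P_t,\qquad\iota'_t=(2\|y^*\|+o(1))\Delta M_t .$$
Summing (2) from $u_0$ shows that $P_t/M_t\to\|y^*\|/\|x^*\|$ uniformly on $[u,t_*]$. So $S_t/N_t$ and $U_t/N_t$ converge uniformly there to positive constants. Call these constants $\alpha_j$, for odd and even $j$ respectively.

Rescale time by $t=u+sN_u/\theta$, and put $\nu(s)^2=(N_t/N_u)^2$, interpolated linearly. The slope of $\nu^2$ is comparable to $(a_t/a_u)^2\le1$. The rescaled interval therefore exhausts $[0,\infty)$. By Arzelà–Ascoli, $\nu^2$ converges locally uniformly to a Lipschitz function, which we still denote by $\nu^2$.

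This limit is not affine. Until $\nu$ reaches $2$, Lemma 4.4 bounds its slope below by a positive constant independent of $K$. After the rescaled time $u_{i+1}$, its slope is $O(K^{-2})$. That rescaled time is bounded, by (12) and Lemma 4.4. For $K$ large, no single slope satisfies both bounds.

**Step 5: the limit of the dual solution.** Put $f_j(s)=\theta^jF_j(t)/(N_u\mathfrak m)$ for $1\le j\le k$. By (13), $f_k\to0$ locally uniformly and $g_0/\mathfrak m\to0$.

Suppose first that the initial values $f_j(0)$ are bounded. By (11), $f_1(s)-f_1(0)\to-B_0s$. Each subsequent $f_{j+1}$ is its initial value plus a Riemann sum involving $f_j$, with mesh $\theta/N_u\to0$. By induction on $j$, the functions converge locally uniformly to a solution of
$$f_1'=-B_0,\qquad f_{j+1}'=\frac{f_j}{\alpha_j\nu}-B_j\quad(1\le j<k),\qquad f_k=0.\tag{14}$$

The initial values are indeed bounded. Otherwise, divide all the $f_j$ by $\max_j|f_j(0)|$. The same argument produces a nonzero solution of (14) with every $B_j=0$. But in that system $f_k=0$ forces $f_{k-1}=\dots=f_1=0$.

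**Step 6: the contradiction.** Reading (14) downward from $j=k$ gives $f_j=0$ for all $j>j_*$. If $j_*=0$, this contradicts $f_1'=-B_0\ne0$. So $j_*\ge1$, and $f_{j_*}=\pm\alpha_{j_*}\nu$.

Let $\tau(s)=\int_0^s ds'/\nu(s')$, which ranges over $[0,\infty)$. The function $f_1$ is constant, and $df_{j+1}/d\tau=f_j/\alpha_j$ for $j<j_*$. Hence $\nu$ is a polynomial in $\tau$. Its derivative $d\nu/d\tau=(\nu^2)'/2$ is bounded, and so it is constant. Thus $\nu^2$ is affine in $s$, contradicting Step 4. ∎

## Appendix E: Proof of Corollary 4.3

The run is unbounded by Lemma 2.2. We claim that if the linear average has gap $O(T^{-\gamma})$ with $0<\gamma<1$, then $N_T=O(T^{1-\gamma})$.

Hoffman's bound gives $\sum_{t\le T}t(y^t-y^*)=O(T^{2-\gamma})$. Summation by parts yields $\sum_{t\le T}(y^t-y^*)=O(T^{1-\gamma})$, and likewise for $x$.

By symmetry, assume $x_i^*\ne x^*_{i'}$ for some $i,i'\in I$. Unrolling (1),
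$$R_i^{t+1}=\max\Big\{R_i^1+\sum_{s=1}^tr_i^s,\ \max_{1\le u\le t}\sum_{s=u+1}^tr_i^s\Big\}.$$
The difference $r_i^s-r^s_{i'}$ is linear in $y^s-y^*$. Therefore $|R_i^t-R^t_{i'}|=O(t^{1-\gamma})$.

By averaging, for large $T$ some $t\in(T,2T]$ has $|x_i^t-x^t_{i'}|\ge|x_i^*-x^*_{i'}|/2$. For this $t$ we get $N_T\lesssim S_t=O(T^{1-\gamma})$, proving the claim.

Part (b) now follows from Theorem 4.2(b). For part (a), Lemma C.2 gives $\Delta(N_t^2)\gtrsim N_t^{-2C}$, so $N_T\gtrsim T^{1/(2C+2)}$. Take any $\gamma$ strictly between $1-1/(2C+2)$ and $1$. ∎

## Appendix F: Proof of Theorem 5.1

All sums start at a fixed large time. Put $E_T=1+\sum_{t\le T}\ell_t/N_t$. Since $N_t\to\infty$ and $\ell_t$ is bounded, $E_T\le O(1)+\eta\sum_{t<T}\ell_t$ for every $\eta>0$.

**A global energy estimate.** We first show that
$$V_T+\sum_{t<T}\ell_t=\sum_{t<T}\Psi_t+O(E_T).\tag{15}$$
Let $o_t=\sum_{i\notin I}r_i^t\,\Delta R_i^t$. By the coordinatewise relations in Appendix A, each of $\Delta(P_t^2)$ and $S_{t+1}\iota_t$ equals $\|r_I^t\|^2+O(\ell_t)$, plus a term in $[0,2o_t]$.

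We have $\Delta(r_i^t/N_t)=O(N_t^{-2})$, and $R_i^{t+1}\lesssim N_t\ell_t$ for $i\notin I$. Summation by parts gives $\sum_{t<T}o_t/N_t=O(E_T)$.

Now sum (8), treating the second player in the same way. Replacing $P_t+P_{t+1}$ by $2P_{t+1}$ in the denominator costs $O(\sum\Delta P_t/P_t^2)=O(1)$. This proves (15).

We also record that
$$\|r_I^t\|^2\le\Delta(P_t^2)+O(\ell_t),\qquad V_t-h_t/2\asymp N_ta_t^2.\tag{16}$$
For large $t$, the constants in the second relation depend only on $d_1,d_2$, by Lemma 2.2.

**Case (i).** The game is nonresonant, since $B$ has one nonzero singular value. Let $I=J=\{1,2\}$, and write $B=b\,(x_2^*,-x_1^*)^\top(y_2^*,-y_1^*)$ with $b\ne0$. Put
$$\xi_t=x_1^{t+1}-x_1^*,\qquad v_t=(Q_1^t-Q_2^t)/M_t\in[-1,1].$$
Then $y_1^t-y_1^*=\varphi(v_t)+O(\ell_t)$, where $\varphi(v)=\frac12\big(1+v/\sqrt{2-v^2}\big)-y_1^*$. Direct substitution gives
$$\|r_I^t\|^2=b^2\varphi(v_t)^2\|x^{t+1}\|^2+O\big(\ell_{t-1}+\ell_t+\|r_I^t\|^2/N_t\big),$$
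$$\Delta v_t=-b\,\xi_t/M_{t+1}+O\big(\ell_t/N_t+\Delta\log N_t\big).$$

For every $x$,
$$(\|x^*\|-\|x\|)\|x\|^2\le(\|x^*\|-\|x\|)\|x^*\|^2\le-\|x^*\|\langle x^*,x-x^*\rangle .$$
At $x=x^{t+1}$, the right side is a fixed multiple of $\xi_t$, up to $O(\ell_t)$. So, up to $O(\log N_T+E_T)$, the first player's part of $\sum\Psi_t$ is at most a fixed multiple of
$$\sum_{t<T}\frac{M_{t+1}}{P_{t+1}}\,\varphi(v_t)^2\,\Delta v_t .$$
This sum is $O(\log N_T)$ in absolute value. To see this, sum by parts against an antiderivative of $\varphi^2$. Both $(\Delta v_t)^2$ and $|\Delta(M_t/P_t)|$ are $O(\Delta\log N_t)$.

The second player's part is bounded in the same way. By (15) and (16), $a_t^2\lesssim(\log N_t)/N_t$.

Near the equilibrium, support coordinates are positive, and all other actions have instantaneous regret below a negative constant. Hence a run that stays near the equilibrium settles.

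**Case (ii).** Nonresonance persists under small perturbations. Let
$$\zeta=\max\{\|x^*\|,\|y^*\|\}-n^{-1/2},$$
which tends to zero as $A$ approaches the reference game.

By Cauchy–Schwarz, $\|x^*\|-\|x^{t+1}\|\le\zeta+O(\ell_t)$, and similarly for $y$. Then (15) and (16) give $V_T\le\zeta(P_T+M_T)+O(1)$. Thus $\limsup a_t^2\lesssim\zeta$, with a constant depending only on the dimensions. For small $\zeta$ the run stays near the equilibrium, so it settles.

In regular rounds,
$$\|x^*\|-\|x^{t+1}\|\le-\frac{\langle x^*-\mathbf 1/n,\;x^{t+1}-x^*\rangle}{\|x^*\|},\qquad\|x^*-\mathbf 1/n\|\le\sqrt{2\zeta}.$$
Substitute this bound, and its analogue for $y$, into $\Psi$. We obtain
$$\Psi\le\varepsilon\tilde f(z)+O(\sqrt\zeta\,\varepsilon a^4),$$
where the cubic form $\tilde f$ and its derivatives in $(\varepsilon,\rho)$ have coefficients $O(\sqrt\zeta)$.

Repeat the correction in the proof of Lemma 4.4, with $\tilde f$ in place of $f$. By (9), it gives a function $\widetilde V\asymp Na^2$ with
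$$\Delta\widetilde V\le C(\sqrt\zeta+\varepsilon^2)\,\widetilde V\,\Delta\log N .$$
The constant $C$ is uniform near the reference game. It does not depend on the run, because the eventual range of $P/M$ depends only on the dimensions. For small $\zeta$ it follows that $\widetilde V\lesssim N^{1/2}$.

**Conclusion.** In both cases the run settles and $a_t^2\lesssim N_t^{-1/2}\to0$. Lemma 4.4 then gives $\Delta(N_t^{5/2})=O(1)$, so $N_T=O(T^{2/5})$. Theorem 4.2(b) applies with $\delta=1/10$, and Lemma 2.2 covers bounded runs. ∎
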